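# Weight Gram Matrices Need Logarithmic Depth to Replace One Layer of Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Several accounts of deep learning hold that what a layer learns is its weight Gram matrix $W^\top W$. We determine how much such learning can achieve. We consider wide networks whose neurons are random apart from their Gram matrices. An oracle that knows the target chooses the Gram matrix of every layer, subject to a trace bound $d^k$ in input dimension $d$. We prove that on any bounded input distribution, such a network of depth $L$ is approximated by a shallow decision tree of polynomials of degree $O(k)^L$. For a sum of $d$ orthogonal absolute-value neurons, the least unexplained variance that a linear probe at layer $L$ can attain is then $\Theta(k)^{-3L/2}$, whereas gradient training of one hidden layer is known to make it vanish. So Gram learning cannot reproduce the feature learning of a two-layer network at any fixed depth. The barrier applies to Recursive Feature Machines, Gaussian rainbow networks, and whitened gradient descent on expanding networks. Finally, $O(\log d)$ Gram layers suffice to replace one layer of neurons, and this order is optimal.

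## 1 Introduction

A theory of feature learning has to say what a trained layer has that a random layer lacks. Two lines of work bear on this. The first proves that a layer must learn something: in high dimension, standard kernels and random features of polynomial size fit only low-degree polynomials [5, 6, 7]. The second proposes that a layer need only learn a second moment. Recursive Feature Machines (RFM) [2, 3] and Gaussian rainbow networks [4] keep the neurons random and adapt their covariance. Cha, Beaglehole, Radhakrishnan and Lee [1] ask directly whether $W^\top W$ is enough to account for feature learning. They train networks with an update that moves only this matrix, and relate it to *Target Linearity*, the $R^2$ of a linear probe.

To make the question precise, take a wide trained layer with $m$ neurons and put $M=W^\top W/m$. Discard the neurons and redraw them from $N(0,M)$. The new layer has kernel

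$$
\mathbb E_{w\sim N(0,M)}\big[\sigma(w^\top h)\,\sigma(w^\top h')\big],
\tag{1}
$$

so it retains the Gram matrix and nothing else. Now build a network entirely from such layers, allow extra depth, and choose each $M$ as well as possible. What has been lost?

Lower bounds for fixed kernels do not answer this. A low-rank $M$ already fits highly oscillatory functions of one direction, and each later Gram matrix can select nonlinear features tailored to the target. For unrestricted deep networks, lower bounds of the kind we need run into barriers from circuit complexity [14].

Our starting point is that a layer of the form (1) is strongly nonlinear only on inputs that correlate with one of a limited list of directions. A few linear tests find and remove those directions, and what remains is a low-degree polynomial. After defining the model in Section 2, we make four contributions.

- **Section 3:** Every Gram network of depth $L$ is close to a shallow decision tree of polynomials of degree $O(k)^L$.
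- **Section 4.1:** We bound the optimal Target Linearity at every layer from both sides. Gram networks can linearize additive targets only sequentially, at a geometric rate for absolute-value neurons.
- **Section 4.2:** Replacing one layer of neurons takes $\Theta(\log d)$ Gram layers in the worst case.
- **Section 5:** The barrier holds at polynomial width. It separates the whitened update of [1], RFM and rainbow networks from gradient training of a two-layer network.

## 2 Weight Gram Matrix as the Only Learned Object

**Settings.** Let $H=\ell_2$, with norm $|\cdot|$. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $\|\cdot\|_2$ for the $L^2$ norm over the input. The orthonormal Hermite polynomials are $\mathrm{he}_n$.

If $M=A^\top A$ and $z=Ah$, the feature map of (1) is $\sigma(g\cdot z)\in L^2(g)\cong H$, where $g$ is a standard Gaussian sequence. We use only two properties of this map.

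**Definition 1.** A map $\Phi:H^l\to H$ is **isotropic** if the following hold.

- **(I1)** $|\Phi(0)|\le1$ and $|\Phi(z)-\Phi(z')|\le\sum_i|z_i-z_i'|$.
- **(I2)** For all radii $\varrho_1,\dots,\varrho_l\ge 0$ there are coefficients $\alpha_j\ge0$, $j\in\mathbb N^l$, such that whenever $|z_i|=|z_i'|=\varrho_i$ for all $i$,
$$\langle\Phi(z),\Phi(z')\rangle=\sum_j\alpha_j\prod_i\langle z_i,z_i'\rangle^{j_i}.$$

**Definition 2.** A **Gram network** of depth $L\ge1$ and **budget** $B$ maps $x\in\mathbb R^d$ to $f(x)$ by

$$
h_0=(x,1),\qquad z_l=A_{l-1}h_{l-1},\qquad h_l=\Phi_l(z_1,\dots,z_l),\qquad f=z_{L+1}=A_Lh_L .
$$

Each $\Phi_l$ is isotropic, and each Gram matrix $M_l=A_l^\top A_l$ satisfies $\operatorname{tr}M_l\le B$. It is a **ReLU Gram network** if $h_l=\mathrm{ReLU}(g\cdot z_l)$ for all $l$.

The trace of $M_l$ is the mean squared weight norm of a neuron. The operators $A_l$ may depend in any way on the target and the data.

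**Scope.** The map $\sigma(g\cdot z)$ is isotropic for every 1-Lipschitz $\sigma$ with $\sigma(0)=0$. Here (I2) follows from the Hermite expansion of $\sigma(\varrho\,\cdot)$ and the identity $\mathbb E[\mathrm{he}_n(g\cdot u)\mathrm{he}_{n'}(g\cdot u')]=\delta_{nn'}\langle u,u'\rangle^n$ for unit vectors. The feature map of the Gaussian kernel is also isotropic.

Since $\Phi_l$ sees all earlier $z_i$, skip connections are allowed. So is an unlearned bulk: the covariance $sI+M_{l-1}$ with $0\le s\le1$ gives $h_l=\sigma(g\cdot(\sqrt s\,h_{l-1},z_l))$. This is isotropic by induction, because power series with nonnegative coefficients are closed under composition.

## 3 Weight Gram Yields Piecewise Polynomials

A **polynomial tree** of degree $D$ is a binary decision tree whose nodes test inequalities $P(x)\ge0$ and whose leaves output polynomial maps of $x$. All the polynomials have degree at most $D$.

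**Theorem 1.** *Fix $k\ge2$ and $\gamma\in(0,1]$, and let $d$ be large. Let $f$ be a Gram network of depth $L\le\log d$ and budget $d^k$. For every distribution on $\{|x|\le d/2\}$ there is a polynomial tree $\tilde f$ of height at most $d^\gamma$ and degree at most $2(20k/\gamma)^L$ such that*
$$\Pr\big(|f(x)-\tilde f(x)|>1/d\big)\le1/d .$$

*Proof Sketch.* On a sphere, one layer is a power series in a unit vector $u$. High tensor powers of weakly correlated vectors are almost orthogonal, so an operator of bounded Hilbert–Schmidt norm is large on few of them. Hence the high-degree terms matter only on a limited list of spherical caps. Random linear tests find a cap containing $u$, if there is one, and we pass to a smaller sphere. This can happen only so often. A degree-$q$ term is then damped by a factor exponentially small in $q$, so it tolerates a coarser approximation of its input. Tracking this trade between degree and precision gives the bound. The full proof is in Appendix B.1. ∎

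## 4 Weight Gram Limits Target Linearity

### 4.1 Target Linearity and its Ceiling

Let $x\sim N(0,I_d)$ and let $a_1,\dots,a_d$ be orthonormal. Fix $\phi=\sum_{n\ge1}\hat\phi_n\mathrm{he}_n$ with $\sum_n\hat\phi_n^2=1$, and set

$$
y=\frac1{\sqrt d}\sum_{i=1}^d\phi(a_i^\top x),\qquad \mathrm{tail}(D)=\sum_{n>D}\hat\phi_n^2 .
$$

We use the population form of the measure in [1].

**Definition 3.** The **Target Linearity** of a hidden state $h$ is $\mathcal T_\lambda(h)=1-\mathbb E(y-\langle w_\lambda,h\rangle)^2$, where $w_\lambda$ minimizes $\mathbb E(y-\langle w,h\rangle)^2+\lambda|w|^2$. We write $\mathcal T^*_{L,k}$ for the supremum of $\mathcal T_\lambda(h_L)$ over Gram networks of budget $d^k$, with $\lambda=d^{-k}$.

Some ridge is needed, since at infinite width an unregularized probe can fit any target.

**Theorem 2.** *Fix $k\ge4$ and $L\ge1$. As $d\to\infty$,*
$$
\mathrm{tail}\big(2(200k)^L\big)-o(1)\;\le\;1-\mathcal T^*_{L,k}\;\le\;\mathrm{tail}\big((k/2)^L\big)+o(1).
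$$
*The left side is also a lower bound on $\mathbb E(y-f-b)^2$, uniformly over constants $b$ and scalar Gram networks $f$ of depth $L$ and budget $d^k$. The upper bound is achieved by a ReLU Gram network.*

*Proof Sketch.* Let $D$ be the degree from Theorem 1, and split $x$ into $K>D$ independent Gaussian summands and a remainder. Every monomial of degree at most $D$ misses one summand. So $K$ players, each blind to one summand, can evaluate the tree with little communication. We show that such a protocol is asymptotically uncorrelated with $\sum_i\mathrm{he}_K(a_i^\top x)$. For the upper bound, each layer multiplies together a fixed number of polynomial features of the previous layer. The full proof is in Appendix B.2. ∎

Let $\phi$ be the absolute value, centered and normalized. Its odd coefficients vanish, and $\hat\phi_n^2$ is proportional to $((n-3)!!)^2/n!\asymp n^{-5/2}$ for even $n$. So for an absolute constant $C$ and all large $d$,

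$$
(Ck)^{-3L/2}\;\le\;1-\mathcal T^*_{L,k}\;\le\;(k/C)^{-3L/2}.
\tag{2}
$$

One ordinary layer of $2d+1$ ReLUs makes this target exactly linear. Gram layers approach linearity geometrically and never reach it at fixed depth. For them, the sequential linearization observed in [1] is forced.

For $\phi=\mathrm{he}_K$ the failure is total. The optimal Target Linearity tends to $0$ when $2(200k)^L<K$, and to $1$ when $(k/2)^L\ge K$.

### 4.2 The Depth that Replaces One Layer

We now let the depth grow with $d$. Call $x\mapsto V\,\mathrm{ReLU}(Wh_0)$ a two-layer network of size $S$ if its width, $\|V\|_F$ and $\|W\|_F$ are all at most $S$.

**Theorem 3.**

*(a) For every $k_0$ there is $C$ such that the following holds for large $d$. Every two-layer network of size $d^{k_0}$ is approximated within $1/d$, uniformly on $\{|x|\le d\}$, by a ReLU Gram network of depth at most $C\log d$ and budget $d^C$.*

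*(b) Fix $k\ge2$ and let $d=n^7$ be large. There is a two-layer network of size $d^2$ with $n$ outputs that has the following property. Every Gram network of budget $d^k$ that matches all its outputs within $1/3$ on half of $\{\pm1\}^d$ has depth at least*
$$\frac{\log d}{8\log(200k)} .$$

The proof is in Appendix B.3.

## 5 Link to Other Feature Learning Methods

**Finite Width.** Consider a ReLU network with $\hat h_0=h_0$, $m_0=d+1$, and

$$
\hat h_l=m_l^{-1/2}\,\mathrm{ReLU}(W_{l-1}\hat h_{l-1})\in\mathbb R^{m_l},\qquad \hat f=w^\top\hat h_L .
$$

Suppose $W_l=G_lA_l$, where $G_l\in\mathbb R^{m_{l+1}\times m_l}$ has independent standard Gaussian entries.

**Proposition 1.** *Let $x\sim N(0,I_d)$ and fix $k$ and $L$. There is $p$ with the following property. Assume one of these conditions.*

*(i) $m_{l+1}\ge d^p\,m_l$ for all $l$. The $A_l$ are arbitrary.*

*(ii) $m_l\ge d^p$ for $l\ge1$, and each $G_l$ is independent of $(A_0,\dots,A_l,G_0,\dots,G_{l-1})$.*

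*Then with probability $1-o(1)$, whenever $\|A_l\|_F^2\le d^k$ for all $l$ and $|w|^2\le d^k$, some ReLU Gram network $f$ of depth $L$ and budget $d^k$ satisfies $\|f-\hat f\|_2\le1/d$.*

The proof is in Appendix B.4.

**Whitened Gradient Descent.** The whitened update of [1] removes from the gradient its projection onto $\{\Delta:W^\top\Delta+\Delta^\top W=0\}$. The orthogonal complement of this space is $\{WS:S=S^\top\}$, so each step multiplies $W$ on the right. From a Gaussian initialization, every iterate therefore has the form $W_l=G_lA_l$.

Let $y^*=\frac1d\sum_i|a_i^\top x|$, whose variance is $(1-2/\pi)/d$.

**Corollary 1.** *Fix $k\ge4$ and $L$, and let $m_{l+1}\ge d^p m_l$ with $p=p(k,L)$ large enough. Train the hidden layers from a centered i.i.d. Gaussian initialization by the whitened update. The data, loss, step sizes, number of steps and rule for $w$ are arbitrary. With probability $1-o(1)$, every iterate with $\operatorname{tr}(W_l^\top W_l)/m_{l+1}\le d^k$ for all $l$ and $|w|^2\le d^k$ satisfies*
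$$\mathbb E(\hat f-y^*)^2\ge(Ck)^{-3L/2}\operatorname{Var}(y^*),$$
*where $C$ is an absolute constant.*

*Proof.* With probability $1-o(1)$ the least singular value of each $G_l$ is at least $\sqrt{m_{l+1}}/2$, so $\|A_l\|_F^2\le4d^k$. By Proposition 1(i), $\hat f$ is within $1/d$ of a Gram network of budget $d^{k+1}$. Dividing by the standard deviation of $y^*$ leaves a budget of at most $d^{k+3}$ and an error of $o(1)$. Now apply the lower bound of Theorem 2, as in (2). ∎

Li, Ma and Zhang [8] study this same target. They train a two-layer ReLU network of sufficiently large polynomial width from Gaussian initialization, by gradient descent in which neurons of large norm are frozen. With polynomially many samples and steps, they prove that the population loss is $o(1/d)$ with high probability. That is, the relative error tends to zero. Together with Corollary 1, this shows that the Gram component of the gradient does not in general suffice, even with any fixed number of extra layers.

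**Rainbow Networks and Recursive Feature Machines.** Gaussian rainbow networks [4] and Deep RFM [3] choose each covariance before drawing that layer's neurons. With ReLU features, large polynomial width and polynomial norms, they fall under Proposition 1(ii). Their linear probes therefore obey the lower bound in Theorem 2.

RFM with the Gaussian kernel is a Gram network of depth one, however many iterations produced its metric. The Laplace kernel violates (I1), but it is a mixture of kernels $e^{-t|z-z'|^2}$ with mass $O(t_0^{-1/2})$ on $t>t_0$. Removing that mass moves the feature map by $O(t_0^{-1/4})$ and makes it $\sqrt{2t_0}$-Lipschitz, a factor that can be absorbed into the budget. Choosing polynomial values of $t_0$ from the last layer backwards changes the output by at most $1/d$. So Laplace-kernel machines of fixed depth and polynomial budget also have relative error bounded away from zero on $y^*$.

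## 6 Related Work & Discussion

**Related Work.** The closest lower bounds concern a kernel fixed in advance [5, 6, 7, 8], or the gap between kernel and neural norms at one hidden layer [15]. We know of no earlier bound that allows a target-dependent metric at every layer of a network of arbitrary fixed depth. Boix-Adserà et al. [12] give examples where the average gradient outer product fails to predict $W^\top W$. Our obstruction holds however the Gram matrices are chosen.

On the positive side, learned second moments recover the subspace of a multi-index model [9] and learn certain polynomial hierarchies [11]. Empirically, they also solve modular arithmetic [10]. These targets involve few directions or low degree at each stage, which is what Theorem 1 permits.

**Sources of the Techniques.** Passing repeatedly to a spherical cap comes from the data-dependent hashing of Andoni and Razenshteyn [16], and the angle sketch is Charikar's [17]. The multiparty simulation of low-degree polynomials is due to Håstad and Goldmann [19]. The cylinder inequality is due to Babai, Nisan and Szegedy [18]. Lemma 3 is a multiparty analogue of two-party Fourier growth bounds [20]. The proof of Theorem 3(b) adapts Smolensky's dimension argument [21].

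**Link to Layer-wise Laws.** He and Su [13] observe that class separation in trained networks improves by a constant factor per layer. Equation (2) gives such a rate as the optimum of a nonlinear model class. We do not claim that trained networks are geometric for this reason.

## References

[1] T. Cha, D. Beaglehole, A. Radhakrishnan, D. Lee. The weight Gram matrix captures sequential feature linearization in deep networks. arXiv:2605.06258, 2026.

[2] A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.

[3] D. Beaglehole, P. Súkeník, M. Mondelli, M. Belkin. Average gradient outer product as a mechanism for deep neural collapse. *NeurIPS*, 2024.

[4] F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. *JMLR*, 2024.

[5] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

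[6] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

[7] K. Donhauser, M. Wu, F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. *ICML*, 2021.

[8] Y. Li, T. Ma, H. R. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. *COLT*, 2020.

[9] L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

[10] N. Mallinar, D. Beaglehole, L. Zhu, A. Radhakrishnan, P. Pandit, M. Belkin. Emergence in non-neural models: grokking modular arithmetic via average gradient outer product. arXiv:2407.20199, 2024.

[11] H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867, 2026.

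[12] E. Boix-Adserà, N. Mallinar, J. B. Simon, M. Belkin. FACT: a first-principles alternative to the Neural Feature Ansatz for how networks learn representations. 2026.

[13] H. He, W. J. Su. A law of data separation in deep learning. *PNAS*, 2023.

[14] G. Vardi, O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

[15] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[16] A. Andoni, I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

[17] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[18] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

[19] J. Håstad, M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.

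[20] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.

[21] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

[22] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

[23] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the AMS*, 1966.

## A Limitations

**On Width and Norms.** All the lower bounds assume polynomial budgets, and Proposition 1 needs a width that is a large power of the budget. Corollary 1 also needs expanding layers. If a layer is no wider than its input, the form $W=GA$ imposes no constraint. The fully connected networks in the whitening experiments of [1] are of this kind, so those experiments do not conflict with our result.

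**On Sharpness.** The two bases in Theorem 2 differ by a constant factor. The scalar lower bound is proved at fixed depth, while the logarithmic lower bound uses many outputs.

**On Training.** Our upper bounds are constructions. We do not show that RFM or whitened gradient descent finds them.

## B Proofs

### B.1 Proof for Theorem 1

For $j\in\mathbb N^l$ put $|j|=\sum_ij_i$ and $u^{\otimes j}=u_1^{\otimes j_1}\otimes\dots\otimes u_l^{\otimes j_l}$. An operator on such tensors has $|j|$ slots, of which $j_i$ belong to block $i$.

**Lemma 1.** *Let $\mathcal U$ be a set of tuples $u=(u_i)_{i\in I}$ of unit vectors, and put $\rho(u,v)=\max_i|\langle u_i,v_i\rangle|$. Let $\psi$ map $\mathcal U$ into a Hilbert space with $|\langle\psi(u),\psi(v)\rangle|\le\rho(u,v)^t$ for an integer $t\ge1$. Let $F$ be Hilbert–Schmidt, $\theta\in(0,1)$ and $\tau=\theta^2/2$. There is a list of at most $\tau^{-t}$ tuples in $\mathcal U$ such that every $u$ with $|F\psi(u)|>\theta^t\|F\|_F$ has $\rho(u,v)>\tau$ for some listed $v$.*

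*Proof.* Take $m\ge1$ tuples that satisfy this strict inequality and have $\rho\le\tau$ pairwise. The Gram matrix of their images under $\psi$ has operator norm at most $1+m\tau^t$. Hence
$$m(2\tau)^t\|F\|_F^2<\sum_v|F\psi(v)|^2\le(1+m\tau^t)\|F\|_F^2,$$
so $m<\tau^{-t}$. A maximal such family is the required list. ∎

**Lemma 2.** *Let $\Phi:H^l\to H$ be isotropic and $\|A\|_F^2\le B$. Let $z$ be a random element of a finite-dimensional subspace of $H^l$ with $|z_i|\le Z$. Let $\theta,\delta\in(0,1/2)$, $0<\eta\le Z/2$ and $N\ge1$. There is a decision tree, with tests of degree at most two in $z$ and height*
$$\theta^{-8}\,\mathrm{poly}\big(l,N,\log(Z/(\eta\theta\delta))\big),$$
*with the following properties. Each leaf specifies centers $c_i\in H$, radii $R_i\in[0,Z+\eta]$ and operators $F_j$ for $|j|\le N$, with*
$$\|F_j\|_F\le\sqrt B\,R_i\quad\text{whenever }j_i\ge1. \tag{3}$$
*With probability at least $1-\delta$ there are unit vectors $u_i$ such that, with $z_i^*=c_i+R_iu_i$:*

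*(a) $|z_i-z_i^*|\le\eta$ for all $i$;*

*(b) $\big|A\Phi(z^*)-\sum_{|j|\le N}F_j(u^{\otimes j})\big|\le\theta^N\sqrt B\,|\Phi(z^*)|$;*

*(c) inserting the corresponding $u_i$ into any $t$ slots of $F_j$ leaves an operator of Hilbert–Schmidt norm at most $\theta^t\|F_j\|_F$.*

*Proof.* **Expansion on spheres.** Fix finite-dimensional subspaces $V_i\subset H$, centers $c_i\in V_i$ and radii $R_i\ge0$. Let $u_i$ range over the unit vectors of $V_i^\perp$. Then $|z_i^*|$ is constant, and two such points have inner product $|c_i|^2+R_i^2\langle u_i,u_i'\rangle$. Substituting into (I2), the kernel becomes
$$\sum_j\beta_j\prod_i\langle u_i,u_i'\rangle^{j_i},\qquad\beta_j\ge0,\qquad\beta:=\sum_j\beta_j=|\Phi(z^*)|^2 .$$
So $\Phi(z^*)=U\bigoplus_j\sqrt{\beta_j}\,u^{\otimes j}$ for a partial isometry $U$. Let $F_j$ be $\sqrt{\beta_j}$ times the restriction of $AU$ to the $j$-th summand. Then $A\Phi(z^*)=\sum_jF_j(u^{\otimes j})$ and $\|F_j\|_F^2\le B\beta_j$.

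Replace one $u_i$ by an orthogonal unit vector in $V_i^\perp$. By (I1), $2\sum_{j:j_i\ge1}\beta_j\le2R_i^2$. This proves (3).

**The list.** Call block $i$ active if $R_i>0$. Only active blocks occur in nonzero terms, and if there are none then (b) and (c) hold trivially. Each instance of (c) with $t\ge1$ has the form in Lemma 1, with $\psi(u)$ the tensor product of the inserted vectors. Condition (b) is covered by taking $t=N$, the vector $\psi(u)=\bigoplus_{|j|>N}\sqrt{\beta_j/\beta}\,u^{\otimes j}$, and the operator $\sqrt\beta AU$.

Merging the lists gives at most $(1+2^N(N+1)^l)\tau^{-N}$ tuples, where $\tau=\theta^2/2$. If $|\langle u_i,v_i\rangle|\le\tau$ for all listed $v$ and all active $i$, then (b) and (c) hold.

**The tree.** Start with $V_i=\{0\}$ and $c_i=0$. Let $r_i$ be the projection of $z_i$ onto $V_i^\perp$ and $u_i=r_i/|r_i|$, chosen arbitrarily if $r_i=0$. Run at most $S=1+l\lceil8\tau^{-2}\log(2Z/\eta)\rceil$ rounds of the following steps.

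1. For each $i$, test whether $|r_i|\le\eta/2$. If so, set $R_i=0$. Otherwise find $R_i>0$ within $\eta/2$ of $|r_i|$ by binary search. Form the list for the current subspaces, centers and radii.
2. Estimate $\langle u_i,v_i\rangle$ within $\tau/4$ for all listed $v$ and all active $i$.
3. If every estimate has absolute value at most $3\tau/4$, stop. Otherwise take a pair $(i,v)$ that exceeds this value. Add $v_i$ to $V_i$, find $\langle z_i,v_i\rangle$ within $\eta/(2S)$ by binary search, and add that multiple of $v_i$ to $c_i$.

For Step 2, draw fresh standard Gaussian vectors $g$ in a finite-dimensional space containing all possible $r_i$ and all listed $v_i$. Test the sign of $\langle g,r_i\rangle$, which is linear in $z_i$. It differs from the known sign of $\langle g,v_i\rangle$ with probability $\arccos\langle u_i,v_i\rangle/\pi$. By Hoeffding's inequality, $O(\tau^{-2}\log(lS\cdot\text{list size}/\delta))$ tests per block make all estimates in all rounds accurate with probability $1-\delta$. By averaging, we can fix the Gaussian vectors so that this holds with probability $1-\delta$ over $z$.

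Suppose the estimates are accurate. A round that does not stop has $|\langle u_i,v_i\rangle|>\tau/2$, so it multiplies $|r_i|^2$ by at most $1-\tau^2/4$. Each $|r_i|$ starts at most $Z$, and block $i$ is active only while $|r_i|>\eta/2$. So the procedure stops within $S$ rounds.

At that point (a) holds by construction. All the listed correlations are at most $\tau$, so (b) and (c) hold as well. The total number of tests is $\tau^{-4}$ times a polynomial in the stated quantities. ∎

*Proof of Theorem 1.* Put
$$B=d^k,\qquad\Gamma=18L\sqrt B,\qquad Q=d^{\gamma/9},\qquad\theta=\frac1{4LQ},\qquad\delta=\frac1{dL}.$$
Since $|h_0|\le\sqrt B$, (I1) gives $|z_l|\le\Gamma^{l+1}$ by induction. Let $N$ be the least integer with $\Gamma^{L+2}Q^{-N}\le1/d$. Then $N\le1+(18+o(1))kL/\gamma$, so $1+N/L\le20k/\gamma$ for large $d$.

Let $\Delta_l(n)$ be the largest product of $l$ positive integers $q_1,\dots,q_l$ with $\sum_t(q_t-1)\le n$, and put $\Delta_0=1$. This is nondecreasing in $l$ and $n$. For $1\le q\le n+1$,
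$$q\,\Delta_{l-1}(n-q+1)\le\Delta_l(n), \tag{4}$$
and $\Delta_L(N)\le(1+N/L)^L$ by the inequality of arithmetic and geometric means.

**Induction claim.** For $l=1,\dots,L+1$ we build a tree and a set of good inputs of probability at least $1-(l-1)\delta$. Each leaf carries polynomial maps $P_{i,n}$, for $i\le l$ and $0\le n\le N$, such that for good $x$ in that leaf,
$$\deg P_{i,n}\le\Delta_{i-1}(n),\qquad|z_i(x)-P_{i,n}(x)|\le\Gamma^{i+1}Q^{-n}. \tag{5}$$
For $l=1$, take the trivial tree and $P_{1,n}=z_1$.

**Extending the tree.** Suppose the claim holds for some $l\le L$. On each leaf, apply Lemma 2 to $A_l$, $\Phi_l$ and $(P_{1,N}(x),\dots,P_{l,N}(x))$, with $x$ conditioned to be good and in that leaf. Use $Z=2\Gamma^{l+1}$ and $\eta=\Gamma^{l+1}Q^{-N}$. Attach the resulting tree, whose tests have degree at most $2\Delta_L(N)$ in $x$. An input remains good if (a), (b) and (c) hold. For such an input, $|z_i-z_i^*|\le2\eta$.

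Fix $n\le N$ and put $e_0=\Gamma^{l+1}Q^{-n}\ge\eta$. By (I1),
$$|z_{l+1}-A_l\Phi_l(z^*)|\le2L\sqrt B\,e_0,\qquad|\Phi_l(z^*)|\le4L\Gamma^{l+1}.$$
Together with (b), this gives
$$\Big|z_{l+1}-\sum_{|j|\le N}F_j(u^{\otimes j})\Big|\le6L\sqrt B\,e_0. \tag{6}$$

**Approximating each term.** The term $j=0$ is constant on the leaf, and we keep it. For $q=|j|\ge1$, put
$$R=\min_{i:j_i\ge1}R_i,\qquad n'=n-q+1,\qquad e=e_0Q^{q-1}=\Gamma^{l+1}Q^{-n'} .$$

*Case 1: $\theta R<3e$.* Drop the term. By (3) and (c), its norm is at most $\sqrt BR\theta^q\le3e\sqrt B\theta^{q-1}$. This case includes $n'<0$, because $R\le3\Gamma^{l+1}$.

*Case 2: $\theta R\ge3e$.* For $j_i\ge1$, replace $u_i$ by the polynomial map $\tilde u_i=(P_{i,n'}-c_i)/R_i$. By (5), $|\tilde u_i-u_i|\le\epsilon:=3e/R\le\theta$. Expand $\tilde u_i=u_i+(\tilde u_i-u_i)$ in every slot and use (c):
$$|F_j(\tilde u^{\otimes j})-F_j(u^{\otimes j})|\le\|F_j\|_F\big((\theta+\epsilon)^q-\theta^q\big)\le3e\sqrt B\,q(2\theta)^{q-1}.$$
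By (4), the new term has degree at most $\Delta_l(n)$.

The choice of case depends only on the leaf. Let $P_{l+1,n}$ be the sum of the retained terms. In both cases the error is at most $3e_0\sqrt B\,q(2L)^{1-q}$, and at most $L^q$ multi-indices have $|j|=q$. These errors sum to at most
$$3L\sqrt B\,e_0\sum_{q\ge1}q\,2^{1-q}=12L\sqrt B\,e_0 .$$
Adding (6) gives $18L\sqrt B\,e_0=\Gamma^{l+2}Q^{-n}$, which is (5) for $l+1$.

**Conclusion.** Output $P_{L+1,N}$ at each leaf. The error is at most $1/d$ on good inputs, which have probability at least $1-1/d$. The degree is at most $2(20k/\gamma)^L$. The height is $Q^8\,\mathrm{polylog}(d)\le d^\gamma$. ∎

### B.2 Proof for Theorem 2

Rotating $x$ changes neither its law nor the budget, so we take $a_i^\top x=x_i$. The functions $Y_n=d^{-1/2}\sum_i\mathrm{he}_n(x_i)$, $n\ge1$, are orthonormal, and $y=\sum_n\hat\phi_nY_n$.

A *cylinder intersection* in a product of $K$ spaces is a set $C_1\cap\dots\cap C_K$, where membership in $C_j$ does not depend on the $j$-th argument. We use the inequality of [18], which follows from $K$ applications of Cauchy–Schwarz. For independent arguments $\zeta^1,\dots,\zeta^K$, a real function $X$ and a cylinder intersection $C$,
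$$
\big|\mathbb E[e^{\mathrm iX}\mathbf 1_C]\big|^{2^K}\le\mathbb E\exp\Big(\mathrm i\sum_{s\in\{0,1\}^K}(-1)^{|s|}X(\zeta^{1,s_1},\dots,\zeta^{K,s_K})\Big), \tag{7}
$$
where $\zeta^{j,0}$ and $\zeta^{j,1}$ are independent copies of $\zeta^j$.

**Lemma 3.** *Fix $K\ge2$. Let $\xi^1,\dots,\xi^K$ be independent and uniform on $\{\pm1\}^d$. Let $F(\xi)\in[-1,1]$ be constant on each part of a partition into at most $2^c$ cylinder intersections. Then*
$$\Big|\sum_{i=1}^d\mathbb E\big[F(\xi)\,\xi_i^1\cdots\xi_i^K\big]\Big|\le C_K(c+2)^2,$$
*where $C_K$ depends only on $K$.*

*Proof.* For $\beta\in[-1,1]$, let $\mu_\beta$ have density $\prod_i(1+\beta\,\xi_i^1\cdots\xi_i^K)$ with respect to the uniform law. Put $\Psi(\beta)=\mathbb E_{\mu_\beta}F$. The sum to be bounded is $\Psi'(0)$.

Let $m$ be even, and let $\zeta^1,\dots,\zeta^K$ be independent and uniform on $[-1,1]^m$. Put $X=\frac1m\sum_t\prod_j\zeta_t^j$. Given $\zeta$, generate each column $i$ of $\xi$ independently as follows. Draw $t$ uniformly from $[m]$, signs $s^1,\dots,s^K$ uniformly subject to having product one, and $U^1,\dots,U^K$ independently and uniformly from $[-1,1]$. Set
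$$\xi_i^j=s^j\operatorname{sign}(\zeta_t^j-U^j).$$

The law of a column is invariant under an even number of sign flips, and its product has mean $X$. So $\xi$ has law $\mu_X$ given $\zeta$. With the auxiliary draws fixed, $\xi^j$ depends only on $\zeta^j$, so cylinder intersections pull back to cylinder intersections. By (7),
$$\big|\mathbb E[\Psi(X)e^{\mathrm i\omega X}]\big|\le\min\big\{1,\;2^c\varphi(\omega/m)^{m/2^K}\big\}, \tag{8}$$
where
$$\varphi(r)=\mathbb E\exp\Big(\mathrm ir\prod_{j=1}^K(\zeta_1^{j,0}-\zeta_1^{j,1})\Big)=\mathbb E\,\frac{\sin^2(r\Pi)}{(r\Pi)^2},\qquad\Pi=\prod_{j=2}^K(\zeta_1^{j,0}-\zeta_1^{j,1}).$$

The function $\varphi$ is continuous, and $\varphi(r)<1$ for $r\ne0$. Near zero it equals $1-r^2\,\mathbb E\Pi^2/3+o(r^2)$. It also satisfies $\varphi(r)\le|r|^{-1/2}\,\mathbb E|\Pi|^{-1/2}$, and this expectation is finite. Hence $\varphi(r)\le(1+r^2)^{-\kappa}$ for some $\kappa=\kappa(K)>0$.

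Take $m$ to be the least even integer with $\kappa m/2^K\ge c+2$. For $|\omega|\ge m$, the right side of (8) is then at most $(1+\omega^2/m^2)^{-2}$. The same bound holds with $\Psi=1$. By Fourier inversion, $X$ has a $C^1$ density $p_X$, and $|(\Psi p_X)'(0)|=O(m^2)$.

Since $m$ is even and the summands of $X$ are symmetric, its characteristic function is nonnegative. So $p_X$ is maximal at zero. As $|X|\le1$, we get $p_X(0)\ge1/2$ and $p_X'(0)=0$. Therefore $|\Psi'(0)|=O(m^2)$. ∎

**Lemma 4.** *Fix integers $K>D\ge1$. Let $\bar f$ be a polynomial tree of degree at most $D$ and height at most $T=2d^{1/10}$, with constant leaves in $[-\log d,\log d]$. If $\|\bar f\|_2=O(1)$, then $\mathbb E[\bar fY_K]\to0$ as $d\to\infty$.*

*Proof.* Fix $0<\nu\le K^{-1/2}$. With independent standard Gaussian vectors $x^0,\dots,x^K$, write
$$x=\sqrt{1-K\nu^2}\,x^0+\nu\sum_{j=1}^Kx^j,\qquad\xi^j=\operatorname{sign}(x^j).$$

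**Simulating the tree.** Consider a nonzero test polynomial $P$, normalized so that $\|P\|_2=1$. Expand it in the Hermite basis of $(x^0,\dots,x^K)$. Since $D<K$, each basis element omits some $x^j$ with $j\ge1$. So $P=\sum_{j=1}^KP_j$, where $P_j$ does not depend on $x^j$ and $\|P_j\|_2\le1$.

The Carbery–Wright inequality [22] states that $\Pr(|P|\le t)\le CDt^{1/D}$ for an absolute constant $C$. Take $t=(2^{-2T}/(CD))^D$. By Markov's inequality and a union bound over at most $2^T$ nodes, every node has $|P|>t$ and $\max_j|P_j|\le2^T$ outside an event of probability $O(2^{-T})$.

Run the tree with each $P_j$ clipped to $[-2^T,2^T]$ and rounded to the nearest multiple of $t/K$. Outside the exceptional event, the output is unchanged. Along a path, the rounded values take $O(T^2)$ bits.

Condition on $x^0$ and on all $|x_i^j|$. The signs $\xi$ remain uniform, and those that produce a given sequence of rounded values form a cylinder intersection. Lemma 3, with Cauchy–Schwarz on the exceptional event, gives
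$$\Big|\mathbb E\Big[\bar f\cdot d^{-1/2}\sum_i\xi_i^1\cdots\xi_i^K\Big]\Big|=O\big((T^4d^{-1/2}+2^{-T/2})\log d\big)\to0 . \tag{9}$$

**Extracting the Hermite polynomial.** We have $\mathbb E[\xi_i^1\cdots\xi_i^K\mid x]=\psi_\nu(x_i)$ for a function with $|\psi_\nu|\le1$. With $\mathsf n$ a standard Gaussian variable,
$$\mathbb E\big[\psi_\nu(x_i)e^{rx_i-r^2/2}\big]=\big(\mathbb E\operatorname{sign}(\mathsf n+\nu r)\big)^K .$$
The right side is a function of $\nu r$ that vanishes to order exactly $K$ at zero. So $\psi_\nu=\sum_{n\ge K}b_n\nu^n\mathrm{he}_n$, where the $b_n$ do not depend on $\nu$ and $b_K\ne0$. Taking $\nu=K^{-1/2}$ shows that $\sum_nb_n^2K^{-n}\le1$.

It follows that $\epsilon_\nu:=\|\psi_\nu/(b_K\nu^K)-\mathrm{he}_K\|_2\to0$ as $\nu\to0$. The difference inside this norm has mean zero, so its normalized sum over $i$ also has norm $\epsilon_\nu$. By (9), $\limsup_d|\mathbb E[\bar fY_K]|=O(\epsilon_\nu)$. Let $\nu\to0$. ∎

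*Proof of the lower bound.* Take any sequence of scalar Gram networks $f$ and constants $b$. We may assume $\|f+b-y\|_2\le1$. Apply Theorem 1 with $\gamma=1/10$ to the Gaussian law conditioned on $|x|\le d/2$. The resulting tree has degree at most $D=\lfloor2(200k)^L\rfloor$.

Let $\mathrm{clip}$ be the projection onto $[-\log d,\log d]$. Add $b$ to each leaf, and append $O(\log d)$ binary-search tests that find the clipped leaf value within $1/d$. This gives a tree $\bar f$ with constant leaves, height at most $2d^{1/10}$, and $\|\bar f-\mathrm{clip}(f+b)\|_2\to0$.

By the central limit theorem and $\mathbb Ey^2=1$, the variables $y^2$ are uniformly integrable. So $\|y-\mathrm{clip}\,y\|_2\to0$, and
$$\|\bar f-y\|_2\le\|f+b-y\|_2+o(1).$$
In particular $\|\bar f\|_2=O(1)$. For each fixed $K_0$, Bessel's inequality and Lemma 4 give
$$\|\bar f-y\|_2^2\ge\sum_{D<K\le K_0}\big(\hat\phi_K-\mathbb E[\bar fY_K]\big)^2\;\longrightarrow\;\sum_{D<K\le K_0}\hat\phi_K^2 .$$
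Letting $K_0\to\infty$ proves the bound on $\mathbb E(y-f-b)^2$. The ridge solution satisfies $|w_\lambda|^2\le1/\lambda=d^k$, so the bound applies to $1-\mathcal T^*_{L,k}$. ∎

For a polynomial map $P$, let $\|P\|_{\rm co}$ be the Euclidean norm of its coefficients.

**Lemma 5.** *Let $P$ be a homogeneous polynomial map of even degree $q\ge2$. There is $A$ with $\|A\|_F\le C_q\|P\|_{\rm co}$ and $A\,\mathrm{ReLU}(g\cdot z)=|z|^{1-q}P(z)$ for $z\ne0$.*

*Proof.* The $q$-th Hermite coefficient $\mu_q$ of ReLU is nonzero for even $q$. For a multi-index with $|\alpha|=q$, let $\mathrm{He}_\alpha(g)$ be the product of monic Hermite polynomials. These functions are orthogonal and have squared norm at most $q!$. Gaussian integration by parts gives
$$\mathbb E[\mathrm{He}_\alpha(g)\,\mathrm{ReLU}(g\cdot z)]=\sqrt{q!}\,\mu_q\,|z|^{1-q}z^\alpha .$$
Take linear combinations. ∎

*Proof of the upper bound.* Let $q$ be the largest even integer less than $k$, so that $q\ge k/2$. Define
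$$\zeta^{(n)}=(d(n+1))^{-1/2}\big(\mathrm{he}_s(x_i)\big)_{i\le d,\;0\le s\le n}.$$
Then $|\zeta^{(n)}|^2\ge1/(n+1)$, and $|\zeta^{(n)}|\to1$ in probability. Take $z_1=\zeta^{(1)}$, which needs $\|A_0\|_F=1$.

Every polynomial of degree at most $qn$ in $x_i$ is a form of degree $q$ in $\mathrm{he}_0(x_i),\dots,\mathrm{he}_n(x_i)$. So both $\zeta^{(qn)}$ and $y_{\le qn}:=\sum_{s\le qn}\hat\phi_sY_s$ are homogeneous polynomial maps of degree $q$ in $\zeta^{(n)}$. Each has $O(d)$ coefficients of size $O(d^{(q-1)/2})$.

Lemma 5 now gives a ReLU Gram network of budget $O(d^q)$ with
$$z_l=t_l\,\zeta^{(q^{l-1})}\quad(l\le L),\qquad f=t_{L+1}\,y_{\le q^L},$$
where $t_1=1$ and $t_{l+1}=t_l|\zeta^{(q^{l-1})}|^{1-q}$. The factor $t_{L+1}$ is bounded and tends to one in probability, and $y_{\le q^L}$ has a bounded fourth moment. Hence $\mathbb E(y-f)^2\to\mathrm{tail}(q^L)$. The ridge penalty of this readout is $O(d^{q-k})=o(1)$, so the ridge solution has error at most $\mathrm{tail}(q^L)+o(1)$. ∎

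### B.3 Proof for Theorem 3

Both parts use the Newton–Schulz polynomial $\pi(s)=(3s-s^3)/2$. It is odd, and $1-\pi(s)=(1-s)^2(1+s/2)$.

*Proof of (a).* On $[0,1]$ we have $0\le1-\pi(s)\le(1-s)^{3/2}$. So the $r$-fold iterate satisfies
$$0\le|t|-t\,\pi^{\circ r}(t)\le|t|\,e^{-|t|(3/2)^r}\le(2/3)^r\qquad(|t|\le1).$$
Rescale the pre-activations into $[-1,1]$ and use $\mathrm{ReLU}(t)=(t+|t|)/2$. Each application of $\pi$ takes two quadratic steps, with $t$ carried along. So the network is within $1/(2d)$ of a composition of $O(\log d)$ maps of degree at most two. Their coefficient norms and all intermediate vectors $v$ are bounded by $d^{C_1}$, where $C_1$ depends only on $k_0$.

Represent $v$ by $z=s\cdot(\Lambda,v)$, where $\Lambda=d^{C_2}$ and initially $s=1$. For each step $v\mapsto v'$, homogenization gives a quadratic map $P$ with $P(\Lambda,v)=\Lambda\cdot(\Lambda,v')$ and polynomial coefficient norm. By Lemma 5, one Gram layer sends $z$ to
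$$|z|^{-1}P(z)=s\,(1+|v|^2/\Lambda^2)^{-1/2}\,(\Lambda,v').$$
The computation is therefore exact up to a final scalar factor $1-O(d^{2C_1-2C_2}\log d)$. Taking $C_2$ large and dropping the first coordinate in the last step finishes the proof. ∎

*Proof of (b).* Split the coordinates into blocks $S_1,\dots,S_n$ of size $s=n^6$. Write $\chi_U=\prod_{t\in U}x_t$, and take the target $(\chi_{S_1},\dots,\chi_{S_n})$. On the cube, each parity is a piecewise linear function of its block sum with $O(s)$ pieces. So the target is a two-layer network of size at most $d^2$.

Suppose a Gram network of depth less than $\log d/(8\log(200k))$ matches it. Theorem 1 with $\gamma=1/10$ gives a tree of height at most $n^{7/10}$ and degree at most $2n^{7/8}$. So some leaf contains a set $E$ of measure at least $2^{-n^{7/10}-2}$ on which all $n$ leaf polynomials are within $1/2$ of the parities.

For errors $\epsilon\le1/2$, applying $\pi$ leaves an error of at most $\frac74\epsilon^2$. After $\log_2n+O(1)$ iterations we obtain polynomials $P_i$ with
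$$|P_i-\chi_{S_i}|\le4^{-n}\ \text{ on }E,\qquad\deg P_i=O(n^2\cdot n^{7/8})\le\sqrt s/32 .$$

For $U\subset[d]$, let $I(U)=\{i:|U\cap S_i|>s/2\}$. Let $U'$ be $U$ complemented inside these blocks, so that
$$|U'|=d/2-\sum_i\big||U\cap S_i|-s/2\big| .$$
Call $U$ typical if $|U'|\le d/2-n\sqrt s/16$. For uniform $U$ and large $s$, each summand is at least $\sqrt s/4$ with probability at least $1/2$, independently. By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of the sets are atypical.

Let $\mathcal V$ be the span of the $\chi_U$ for which $U$ is atypical or $|U|\le d/2-n\sqrt s/32$. By Hoeffding's inequality again,
$$\dim\mathcal V\le2^d\big(e^{-n/8}+e^{-n/512}\big)<|E| .$$
So there is a function $\psi$ supported on $E$, orthogonal to $\mathcal V$, with $\|\psi\|_2=1$.

Only typical $U$ occur in the Fourier expansion of $\psi$. Grouping them by $I(U)$ gives
$$\psi=\sum_{I\subset[n]}\psi_I\prod_{i\in I}\chi_{S_i},\qquad\|\psi_I\|_2\le1,\qquad\deg\psi_I\le d/2-n\sqrt s/16 .$$
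Each function $\psi_I\prod_{i\in I}P_i$ has degree at most $d/2-n\sqrt s/32$, so it lies in $\mathcal V$. Since $\psi$ is supported on $E$,
$$1=\sum_I\Big\langle\psi,\;\psi_I\Big(\prod_{i\in I}\chi_{S_i}-\prod_{i\in I}P_i\Big)\Big\rangle\le2^n\cdot2n\,4^{-n}<1 .$$
This is a contradiction. ∎

### B.4 Proof for Proposition 1

Put $A_L=w^\top$, $\hat z_l=A_{l-1}\hat h_{l-1}$ and $\Phi(z)=\mathrm{ReLU}(g\cdot z)$. Define operators into $L^2(x)$ by
$$\hat S_lv=\langle v,\hat h_l\rangle,\qquad S_lv=\langle v,\Phi(\hat z_l)\rangle .$$
Then $\hat S_l\hat S_l^*$ and $S_lS_l^*$ are the integral operators of the empirical and the expected ReLU kernel at $\hat z_l$. Let $\epsilon=d^{-p/3}$. We claim that with probability $1-o(1)$, for all $l$,
$$\|\hat S_l\hat S_l^*-S_lS_l^*\|_{\rm op}\le C\epsilon\,\|\hat z_l\|_2^2,\qquad\|\hat h_l\|_2^2\le d\,\|\hat z_l\|_2^2 . \tag{10}$$

*Case (i).* For a fixed pair of unit vectors, Bernstein's inequality shows that the two kernels differ by more than $\epsilon$ with probability at most $2e^{-cm_l\epsilon^2}$. Take a union bound over the at most $(3/\epsilon)^{2m_{l-1}}$ pairs from an $\epsilon$-net, using $m_l\ge\epsilon^{-3}m_{l-1}$. On the event $\|G_{l-1}\|_{\rm op}\le2\sqrt{m_l}$, both feature maps are 2-Lipschitz. By homogeneity, the kernels then differ by at most $C\epsilon|z||z'|$ for all $z$ and $z'$. This gives (10) simultaneously for all choices of the $A_l$.

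*Case (ii).* The function $\hat z_l$ is independent of $G_{l-1}$. Given this function, the expected squared Hilbert–Schmidt norm of the difference in (10) is at most $3\|\hat z_l\|_2^4/m_l$. The expectation of $\|\hat h_l\|_2^2$ is at most $\|\hat z_l\|_2^2$. Markov's inequality gives (10).

By (10) and the norm bounds, $\|\hat z_l\|_2^2\le d^{C_1}$, where $C_1$ depends only on $k$ and $L$. So $\hat S_l\hat S_l^*\preceq S_lS_l^*+e^2I$ with $e^2=C\epsilon d^{C_1}$.

Douglas's lemma [23] states that $XX^*\preceq YY^*$ implies $X=YU$ for some contraction $U$. Applied to $Y=[\,S_l\;\;eI\,]$, it gives contractions $U_l$ and $U_l'$ with $\hat S_l=S_lU_l+eU_l'$. Applying this identity to each row of $A_l$ gives
$$\|A_l\hat h_l-A_lU_l^*\Phi(\hat z_l)\|_2\le e\,\|A_l\|_F .$$

Define a ReLU Gram network by $z_1=\hat z_1$ and $z_{l+1}=A_lU_l^*\Phi(z_l)$. Its budget is $d^k$. Since $\Phi$ is 1-Lipschitz,
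$$\|z_{l+1}-\hat z_{l+1}\|_2\le d^{k/2}\big(\|z_l-\hat z_l\|_2+e\big).$$
Hence $\|f-\hat f\|_2\le Ld^{kL/2}e$, which is at most $1/d$ once $p$ is large enough. ∎
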